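\documentclass[10pt, conference]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[linesnumbered, ruled, vlined]{algorithm2e}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Simple $(k+23)$-Approximation for Broadcast Latency in Single-Radio $k$-Channel Unit Disk Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimum latency broadcast in a connected unit disk graph with $k$ orthogonal channels. Every node has one radio, listens on a fixed channel, and may transmit on any channel. You, Yuan, Tang and Chen gave a centralized algorithm with latency at most $(k+23)l$, where $l$ is the largest hop distance from the source, and hence with approximation ratio $k+23$. We give a short, self-contained proof of this guarantee by means of a different and simpler algorithm. It takes one maximal independent set in each breadth-first layer, colors it with twelve colors, and obtains all transmission times from two formulas. The latency is at most $\max\{k+12,24\}\cdot l$, which equals $(k+23)l$ for $k=1$ and is smaller for every $k\ge2$. Node coordinates are not needed.
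\end{abstract}

\section{Introduction}
In a Single-Radio Multi-Channel (SR-MC) wireless ad-hoc network, the neighbors of a node may listen on $k$ different channels, so that it can take $k$ transmissions to reach them all. A broadcast schedule for such a network has to avoid two kinds of conflict. A \emph{same-node} conflict asks one radio to use two channels at once. A \emph{cross-node} conflict has two neighbors of an intended receiver transmit at once on its channel.

You, Yuan, Tang and Chen \cite{YYTC} studied minimum latency broadcast scheduling (MLBS) for SR-MC networks modeled by unit disk graphs. Their main result \cite[Theorem 3]{YYTC} is an $O(kn^3)$-time algorithm for $n$ nodes, Enhanced Transmission Scheduling (ETS), with latency at most $(k+23)l$. Here $l$ is the depth of a shortest-path tree rooted at the source, which is a lower bound on the optimum. ETS builds two greedy covers for every layer and every channel, and then searches for free slots. Its analysis counts the slots blocked by each kind of conflict. This takes three lemmas and two quoted packing bounds: a node has at most five neighbors, and at most nineteen two-hop neighbors, in an independent set.

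In this paper we show that no such counting is needed if the relays are chosen \emph{without regard to channels}. We give every relay a color, and let it run through all channels in cyclic order with its color as the offset. One relay is then never on two channels at once, and two relays of different colors are never on one channel at once. Our contributions are the following.
\begin{itemize}
\item We describe Rotating Transmission Scheduling (RTS). For every connected unit disk graph and every assignment of reception channels, it runs in time $O(n^2+kn)$ and has approximation ratio at most $\max\{k+12,24\}\le k+23$.
\item We prove this without quoting any result. The only geometry is a known twelve-color lemma, which does not involve channels and is proved below.
\end{itemize}
The theorem of \cite{YYTC} is worded in terms of ETS. What we reprove is its guarantee, in the same model and from the same input, with RTS in place of ETS. We make no claim about the schedules that ETS itself produces.

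Section \ref{rw} reviews earlier work. Section \ref{pre} fixes the model and proves the coloring lemma. Section \ref{rts} presents RTS and its analysis, and Section \ref{con} concludes.

\section{Related Works} \label{rw}
For a single channel, Gandhi et al. \cite{GMP} proved that MLBS is NP-hard and gave a constant-factor approximation. Huang et al. \cite{HWJDS} obtained latencies $24l-23$, $16l-15$ and $l+O(\log l)$ in unit disk graphs. We follow the outline of their first schedule, in which each layer is served in two steps timed by a twelve-coloring of an independent set. For $k=1$ our bound is their $24l-23$. The coloring lemma is also taken from \cite{HWJDS}, in the form used in \cite{YYTC}. We claim no novelty for it or for its proof, which combines smallest-last coloring \cite{MB}, the leftmost-point argument for unit disk graphs (see \cite{MBHRR}), and a partition of a half-annulus.

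For several channels, Wan et al. \cite{WWWHL} study how additional channels can speed up group communication, and Shan et al. \cite{SWDGW} give an approximation algorithm for a multi-channel version of MLBS. The work closest to ours is \cite{YYTC}, whose model and terminology we adopt. Besides ETS, it contains a basic algorithm with stated ratio $4k+12$, which already uses the twelve-coloring. Both of its algorithms choose a separate set of dominators for each channel, whereas RTS uses one set for all channels.

Our table of cyclic shifts is part of a Latin square. Latin squares are a familiar tool in multi-channel access; for example, Ju and Li \cite{JL} use them for topology-transparent scheduling. Our observation is that indexing the rows by the twelve colors extends the single-channel schedule to SR-MC networks, and that this alone gives the bound of \cite{YYTC}.

\section{Preliminaries} \label{pre}
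\subsection{Network Model and Assumptions}
The network is a connected Unit Disk Graph (UDG) $G=(V,E)$ with $n\ge2$ nodes. That is, the nodes are points in the plane, and two of them are adjacent exactly when their distance is at most $1$. The scheduler is given the graph but not the points. There are $k\ge1$ channels, and a known, arbitrary function $A:V\to\{1,\dots,k\}$ specifies the reception channel of each node.

Time is divided into synchronous slots $1,2,\dots$. In each slot a node $v$ either transmits on one channel of its choice or listens on $A(v)$. A listening node $v$ receives the message if exactly one of its neighbors transmits on $A(v)$ in that slot.

\subsection{Problem Statement}
At the start only a source $s$ is \emph{informed}. Any other node becomes informed when it receives the message. A schedule of latency $T$ is a sequence $S_1,\dots,S_T$, where $(u,c)\in S_t$ means that $u$ transmits on channel $c$ in slot $t$. It is a \emph{collision-free broadcast schedule} if
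\begin{itemize}
\item only previously informed nodes transmit,
\item no node transmits on two channels in one slot, and
\item every node other than $s$ has a slot in which it receives the message.
\end{itemize}
As in ETS, transmissions may overlap at a node that is not meant to receive in that slot. The problem is to minimize $T$.

Let $L_i$ be the set of nodes at hop distance $i$ from $s$, and let $l$ be the largest $i$ with $L_i\ne\emptyset$. The message advances at most one hop per slot, so the optimal latency satisfies $T_{min}\ge l$.

\subsection{Graph-Theoretic Definitions and Results}
A set of nodes is \emph{independent} if no two of them are adjacent. If $M$ is a maximal independent subset of $L$, then every node of $L\setminus M$ has a neighbor in $M$. For an independent set $M$, let $H_M$ be the graph on $M$ that joins two nodes when they have a common neighbor in $G$.

\begin{lemma} \label{color}
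Every independent set $M$ of a UDG $G$ has a coloring $\chi:M\to\{1,\dots,12\}$ such that
\begin{equation} \label{star}
\text{no node of $G$ has two neighbors of the same color.}
\end{equation}
It can be computed from $H_M$ in time $O(|M|^2)$.
\end{lemma}
\begin{IEEEproof}
We need a proper coloring of $H_M$. It is enough to show that every nonempty induced subgraph of $H_M$ has a node of degree at most $11$. For then we can remove a node of minimum degree, color the rest recursively, and give the removed node a color that its neighbors do not use. This takes time $O(|M|)$ per node.

Let $u$ be a leftmost node of such a subgraph. Its neighbors in the subgraph are more than $1$ apart, and they lie in the closed right half of the annulus with center $u$ and radii $1$ and $2$. So it suffices to cover this half-annulus by eleven cells of diameter at most $1$.

Put $\rho=1.306$. Cut the part with radii in $[1,\rho]$ into four sectors of angle $\pi/4$, and the part with radii in $[\rho,2]$ into seven sectors of angle $\pi/7$. Consider a cell with angle $\alpha$ and radii in $[a,b]$. Two of its points, at radii $r$ and $r'$, have squared distance at most
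\[
f(r,r')=r^2+r'^2-2rr'\cos\alpha .
\]
This function is symmetric and convex in each variable, so its maximum is $f(a,a)$, $f(a,b)$ or $f(b,b)$. From $\cos(\pi/4)>0.707$ and $\cos(\pi/7)>0.9009$ we get the upper bounds
\[
\begin{array}{cc|ccc}
\alpha & [a,b] & f(a,a) & f(a,b) & f(b,b)\\ \hline
\pi/4 & [1,\rho] & 0.586 & 0.859 & 0.9996\\
\pi/7 & [\rho,2] & 0.339 & 0.9994 & 0.793
\end{array}
\]
and all of them are below $1$.
\end{IEEEproof}

\section{Rotating Transmission Scheduling} \label{rts}
\subsection{Algorithm Description}
Let $m=\max\{k,12\}$. In the first $k$ slots the source transmits once on each channel. After that, RTS spends one \emph{round} of $12+m$ slots on each layer $i=2,\dots,l$.

For round $i$, take any maximal independent subset $M_i$ of $L_i$, whose nodes we call \emph{dominators}, and color it by Lemma~\ref{color}. For each $v\in M_i$, let $p(v)$ be any neighbor of $v$ in $L_{i-1}$. The round has two steps, and we number the slots of each step from $1$.
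\begin{enumerate}
\item ($12$ slots.) For each $v\in M_i$, the node $p(v)$ transmits on channel $A(v)$ in slot $\chi(v)$.
\item ($m$ slots.) Each $v\in M_i$ transmits on each channel $c\in\{1,\dots,k\}$ in slot $1+\big((\chi(v)+c)\bmod m\big)$.
\end{enumerate}
Algorithm \ref{alg} gives the whole procedure. All sets $S_t$ are initially empty.

\begin{algorithm}[tbp]
\caption{Rotating Transmission Scheduling}
\label{alg}
\KwIn{$G$, $k$, $A$, $s$}
\KwOut{$S_1,\dots,S_T$}
compute $L_0,\dots,L_l$ by breadth-first search\;
add $(s,c)$ to $S_c$ for $c=1,\dots,k$\;
$T\leftarrow k$; $m\leftarrow\max\{k,12\}$\;
\For{$i\leftarrow 2$ \KwTo $l$}{
  $M_i\leftarrow$ a maximal independent subset of $L_i$\;
  $\chi\leftarrow$ the coloring of $M_i$ from Lemma \ref{color}\;
  \ForEach{$v\in M_i$}{
    $p(v)\leftarrow$ a neighbor of $v$ in $L_{i-1}$\;
    add $(p(v),A(v))$ to $S_{T+\chi(v)}$\;
    add $(v,c)$ to $S_{T+13+((\chi(v)+c)\bmod m)}$ for $c=1,\dots,k$\;
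  }
  $T\leftarrow T+12+m$\;
}
\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem} \label{main}
For every connected UDG with $n\ge2$ nodes, every $k\ge1$, every channel assignment and every source, RTS computes in time $O(n^2+kn)$ a collision-free broadcast schedule of latency
\[
T=k+(m+12)(l-1)\le(k+23)\,l-23 ,
\]
where $m=\max\{k,12\}$. Its approximation ratio is at most $\max\{k+12,24\}\le k+23$.
\end{theorem}
\begin{IEEEproof}
The source transmits alone in the first $k$ slots, so it informs $L_1$. Suppose that $L_{i-1}$ is informed when round $i$ begins. We show that the round is legal and informs $L_i$.

\emph{Step 1 informs $M_i$.} All senders lie in $L_{i-1}$, so they are informed and the nodes of $M_i$ are listening. By \eqref{star}, a sender in slot $j$ is adjacent to only one dominator of color $j$, namely the one it serves. Hence it uses only one channel, and it disturbs no other dominator of color $j$. So every $v\in M_i$ receives from $p(v)$ in slot $\chi(v)$.

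\emph{Step 2 informs $L_i\setminus M_i$.} All senders lie in $M_i$, so they are informed and all other nodes are listening. The $k$ channels are distinct modulo $m$, so each sender uses different channels in different slots. A node $w\in L_i\setminus M_i$ has at least one neighbor in $M_i$. By \eqref{star}, its neighbors in $M_i$ have distinct colors, and these are distinct modulo $m$ because $m\ge12$. They therefore transmit on $A(w)$ in distinct slots, and $w$ receives from each of them.

By induction all layers are informed. There are $l-1$ rounds, which gives the value of $T$. Since $k\le m\le k+11$ and $T_{min}\ge l$, we have $T\le k+(k+23)(l-1)$ and
\[
T\le(m+12)\,l\le(m+12)\,T_{min}\le(k+23)\,T_{min}.
\]

It remains to bound the running time. With an adjacency matrix, the layers, the sets $M_i$ and the nodes $p(v)$ are found in time $O(n^2)$. To build $H_{M_i}$, list the neighbors in $M_i$ of each node of $G$ and join them in pairs. By \eqref{star}, each list has at most twelve entries. So building and coloring $H_{M_i}$ takes time $O(n|M_i|)$, which sums to $O(n^2)$. Writing out the schedule takes time $O(kn)$.
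\end{IEEEproof}

\section{Conclusion} \label{con}
We have given a short proof that MLBS in single-radio $k$-channel unit disk networks has a $(k+23)$-approximation, and in fact one with ratio $\max\{k+12,24\}$. The per-channel dominator sets, greedy covers, slot search and counts of blocked slots in \cite{YYTC} are replaced by one coloring and a cyclic shift. Geometry enters only through Lemma \ref{color}. The same schedule therefore has latency at most $(\max\{k,q\}+q)\,l$ in any connected graph in which each $M_i$ has a $q$-coloring satisfying \eqref{star}.

\end{document}
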